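\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pml}{p_{\mathrm{ML}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\title{Order-Optimal Single-Stage Consensus for Bearing-Only Tracking at the Small-Noise Cram\'er--Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ bearing sensors in $\R^d$ can track a maneuvering target by averaging $m$ smooth functions of the local measurements and decoding the result. We determine, up to constants depending on $d$, how many channels $m$ this single-stage architecture needs to match centralized accuracy in the small-noise limit. Attaining the Cram\'er--Rao bound on an open set of target positions takes $\Theta(k)$ channels, where $k$ is the least degree of a polynomial vanishing at all sensors. This is a constant for sensors on a circle or a sphere, and $\Theta(n^{1/d})$ for a generic known layout. Coming within a factor $1+\eps$ of the bound takes $\Theta(\log\kappa\,\log(1/\eps))$ channels in the worst case over layouts, where $\kappa\ge2$ is the ratio of known upper and lower range bounds and $\eps\le1/200$. In contrast, reproducing the maximum-likelihood estimate exactly takes at least $(d-1)(n-2)$ channels. Both constructions need no motion model or initial guess, and converge in finite time on connected undirected networks when the measurements have bounded rates.
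\end{abstract}

\section{Introduction}

We consider a network of bearing sensors that must follow a maneuvering target without a fusion center. George~\cite{George} showed that no motion model is needed for this task. Each sensor turns its bearing into six numbers, a signum protocol~\cite{Chen} tracks their network average exactly after a finite time, and each node solves a $2\times2$ linear system. That work is motivated by the failure of distributed trackers to recover centralized performance, and it leaves noisy measurements for future research. With noise, its estimate can be far from optimal, because the correct weight of a bearing is the inverse square of the range~\cite{Stansfield,Gavish}, which a bearing sensor does not measure.

Existing methods deal with this in two ways. The first feeds an estimate back to the sensors, which then reweight or linearize their data~\cite{Gavish,Mohammadi}. This requires either a second pass through the network or a good prediction; see~\cite{Romagnoli} for a recent study of consensus filters with inconsistent priors. The second is likelihood consensus~\cite{Hlinka}, which expands each local log-likelihood in a common basis and averages the coefficients, at the price of a truncation error. For linear measurements, one averaging stage is enough~\cite{Xiao}. Lower bounds on the number of smooth messages are known for evaluating a prescribed function~\cite{Abelson,Luo}, but an accuracy requirement does not prescribe the estimator. To our knowledge, it was not known how many numbers must be averaged in one stage to obtain centralized accuracy from bearings.

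This paper answers that question in the small-noise limit, for smooth encoders and in any fixed dimension $d$. Reproducing the maximum-likelihood estimate allows almost no compression (Proposition~\ref{prop:ml}). Reproducing its covariance is much cheaper, and the cost is an algebraic invariant of the layout. If $k$ is the least degree of a hypersurface through the sensors, then order $k$ channels suffice for targets off that hypersurface, and order $k$ are necessary on any open set of targets (Theorem~\ref{thm:exact}). For a generic known layout the answer is thus $\Theta(\sqrt n)$ in the plane and $\Theta(n^{1/3})$ in space. If a small loss $\eps$ is accepted and the ranges lie in a known interval of ratio $\kappa\ge2$, the worst-case answer is $\Theta(\log\kappa\,\log(1/\eps))$, and each sensor needs to know only its own position (Theorem~\ref{thm:approx}). The lower bounds concern one averaging stage. Two stages need only a constant number of channels (Remark~\ref{rem:two}), so the results also measure what feedback is worth.

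Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and state the problem. Section~\ref{sec:main} contains the algorithms and the matching lower bounds. Section~\ref{sec:num} evaluates two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Fix $d\ge2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$. The Euclidean norm is $\|\cdot\|$, the unit sphere is $\Sp$, and $e_1,\dots,e_d$ is the standard basis. For $y\in\Sp$, let $\Pi(y)=I-yy^\top$. The symbol $\preceq$ denotes the semidefinite order and $(\cdot)^+$ the Moore--Penrose inverse. A symmetric $d\times d$ matrix and a $d$-vector together have $\nu=d(d+3)/2$ free entries.

The polynomials of degree at most $N$ on $\R^d$ form a space of dimension $\binom{N+d}{d}$. The homogeneous ones of degree $N$ form a space of dimension $\binom{N+d-1}{d-1}$. For a finite nonempty $S\subset\R^d$, let $k(S)$ be the least degree of a nonzero real polynomial vanishing on $S$.

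The communication graph has $n$ nodes, and $\mathcal N_i$ is the set of neighbors of node $i$. The function $\sgn$ acts entrywise. Discontinuous differential equations are understood in the sense of Filippov.

\section{Problem Formulation}\label{sec:prob}

Sensors occupy distinct points $S=\{s_1,\dots,s_n\}\subset\R^d$, with $n\ge2$. For a target at $p\notin S$, define
\[
\rho_i=\|p-s_i\|,\qquad u_i=\frac{p-s_i}{\rho_i},\qquad \Pi_i=\Pi(u_i),
\]
and write $u(p)=(u_1,\dots,u_n)$. We call $p$ \emph{regular} if the $u_i$ are not all parallel. This is the rank assumption of~\cite{George}. The regular points form an open dense set, and at each of them
\[
J=\sum_{i=1}^n\rho_i^{-2}\,\Pi_i
\]
is positive definite.

The measurements $y_i\in\Sp$ are independent, with von Mises--Fisher densities proportional to $\exp(y_i^\top u_i/\sigma^2)$. As $\sigma\to0$, the error $(y_i-u_i)/\sigma$ tends to a centered Gaussian vector with covariance $\Pi_i$, and the Cram\'er--Rao bound is asymptotic to $\sigma^2J^{-1}$.

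The centralized maximum-likelihood estimate $\pml(y)$ minimizes $\sum_i\|y_i-u_i(p)\|^2$, so it solves
\begin{equation}\label{eq:ml}
\sum_{i=1}^n\frac{\Pi(u_i(p))\,y_i}{\rho_i(p)}=0 .
\end{equation}
Let $p$ be regular. Two nonparallel bearings determine the target continuously, so the minimizer is near $p$ when $y$ is near $u(p)$. At $y=u(p)$, the derivative of~\eqref{eq:ml} in $p$ is $-J$. Hence $\pml$ is smooth near $u(p)$, and at that point
\begin{equation}\label{eq:dml}
\partial\pml/\partial y_i=J^{-1}\Pi_i/\rho_i .
\end{equation}
Here and below, derivatives on the sphere are extended by zero in the normal direction.

\begin{definition}
An \emph{$m$-channel scheme} consists of $C^\infty$ encoders $\phi_i:\Sp\to\R^m$ and a decoder $\mathcal D:\R^m\to\R^d$, all of which may depend on the entire layout. Its estimate is
\[
\hat p(y)=\mathcal D\big(\bar\phi(y)\big),\qquad \bar\phi(y)=\frac1n\sum_{i=1}^n\phi_i(y_i).
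\]
The scheme is \emph{valid} at a regular point $p$ if $\mathcal D$ is differentiable at $\bar\phi(u(p))$ and $\hat p(u(p'))=p'$ for all $p'$ near $p$.
\end{definition}

For a valid scheme, let $L_i=\partial\hat p/\partial y_i$ at $u(p)$, and let $L=[L_1\ \cdots\ L_n]$. By the delta method, $(\hat p-p)/\sigma$ tends to a centered Gaussian vector with covariance $\Sigma=LL^\top$.

\begin{definition}
A scheme is \emph{$\eps$-efficient} at $p$ if it is valid at $p$ and $\Sigma\preceq(1+\eps)J^{-1}$. It is \emph{efficient} at $p$ if this holds with $\eps=0$.
\end{definition}

The algorithm of~\cite{George} is the planar scheme that averages $\Pi(y_i)$ and $\Pi(y_i)s_i$ and returns
\begin{equation}\label{eq:pilot}
\tilde p=\Big(\sum_i\Pi(y_i)\Big)^{-1}\sum_i\Pi(y_i)s_i .
\end{equation}
Its loss is unbounded. For example, put the target at the origin and sensors at $e_1$, $\kappa e_1$ and $e_2$. The second diagonal entry of $\Sigma$ is then $(1+\kappa^2)/4$, while that of $J^{-1}$ is less than $1$.

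Our goal is to find the least $m$ for which an efficient or $\eps$-efficient scheme exists. We first show that asking for $\pml$ itself is too much. The argument is a rank argument in the manner of~\cite{Abelson,Luo}.

\begin{proposition}\label{prop:ml}
Let $p_0$ be regular. Suppose that, for all $y$ near $u(p_0)$, the decoder is differentiable at $\bar\phi(y)$ and $\hat p(y)=\pml(y)$. Then $m\ge(d-1)(n-2)$.
\end{proposition}

\begin{proof}
Number the sensors so that $u_1(p_0)$ and $u_2(p_0)$ are not parallel, and fix $y_i=u_i(p_0)$ for $i\ge3$. By~\eqref{eq:dml}, the map $(y_1,y_2)\mapsto\pml$ has a surjective derivative, so its values cover a neighborhood of $p_0$.

If $m<(d-1)(n-2)$, there are vectors $\xi_i\perp y_i$ for $i\ge3$, not all zero, with $\sum_{i\ge3}d\phi_i(y_i)\xi_i=0$. The derivative of $\hat p=\pml$ in this direction vanishes for every nearby $(y_1,y_2)$. Differentiating~\eqref{eq:ml} then gives
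\[
\sum_{i\ge3}\Pi(u_i(p))\,\xi_i/\rho_i(p)=0
\]
for all $p$ near $p_0$. By analyticity this holds on the connected set $\R^d\setminus S$. Choose $i$ with $\xi_i\ne0$, and let $p$ approach $s_i$ from a direction perpendicular to $\xi_i$. The $i$-th term is unbounded and the others are bounded, a contradiction.
\end{proof}

\section{Proposed Distributed Algorithm}\label{sec:main}

The schemes below apply the range weights after the averaging. As in~\cite{Hlinka}, the sensors average coefficients in a common basis. The saving comes from the fact that a sensor's weight has to be correct only on its own line of sight, where it is a function of one variable.

\subsection{Reweighting After Consensus}

Fix smooth functions $f_1,\dots,f_r$ on $\R^d$. Sensor $i$ chooses smooth functions $c_{i1},\dots,c_{ir}$ on $\Sp$, which define its weight
\begin{equation}\label{eq:weight}
\omega_i(y,p)=\sum_{l=1}^r c_{il}(y)f_l(p).
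\end{equation}
With $c_{i0}=1$, its encoder is
\begin{equation}\label{eq:enc}
\phi_i(y)=\big(c_{il}(y)\Pi(y),\ c_{il}(y)\Pi(y)s_i\big)_{l=0}^{r},
\end{equation}
which has $m=\nu(r+1)$ channels. From the averages $(P_l,q_l)_{l=0}^r$, the decoder computes $\tilde p=P_0^{-1}q_0$ and then
\begin{equation}\label{eq:dec}
\hat p=\Big(\sum_{l=1}^r f_l(\tilde p)P_l\Big)^{-1}\sum_{l=1}^r f_l(\tilde p)q_l .
\end{equation}
It returns $0$ if $P_0$ is singular, and $\tilde p$ if the matrix in~\eqref{eq:dec} is singular.

\begin{lemma}\label{lem:suff}
On noiseless data, the scheme~\eqref{eq:enc}--\eqref{eq:dec} returns every regular target exactly. Let $p$ be regular, and suppose that for some $\lambda>0$ and $0\le\delta<1$,
\[
(1-\delta)\lambda\le\rho_i^2\,\omega_i(u_i,p)\le\lambda\qquad\text{for all }i.
\]
Then the scheme is valid at $p$ and $\Sigma\preceq(1-\delta)^{-1}J^{-1}$. If $\delta=0$, then $L_i$ equals the derivative~\eqref{eq:dml}.
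\end{lemma}

\begin{proof}
The first estimate $\tilde p$ is~\eqref{eq:pilot}. Write $\omega_i=\omega_i(y_i,\tilde p)$. Whenever the inverses exist,
\begin{equation}\label{eq:err}
\hat p-p=\Big(\sum_i\omega_i\Pi(y_i)\Big)^{-1}\sum_i\omega_i\Pi(y_i)(s_i-p).
\end{equation}
Each vector $\Pi(y_i)(s_i-p)$ vanishes at $y_i=u_i$. Thus $\tilde p$ and $\hat p$ are both exact on noiseless data.

Under the hypothesis, $M=\sum_i\omega_i(u_i,p)\Pi_i\succeq(1-\delta)\lambda J$, so the decoder is smooth near $\bar\phi(u(p))$. The derivative of $\Pi(y_i)(s_i-p)$ at $y_i=u_i$ is $\rho_i\Pi_i$. Since the vector itself vanishes there, the derivatives of the weights and of the inverse in~\eqref{eq:err} contribute nothing. Hence $L_i=M^{-1}\omega_i\rho_i\Pi_i$, and
\[
\Sigma=M^{-1}\Big(\sum_i\omega_i^2\rho_i^2\Pi_i\Big)M^{-1}\preceq\lambda M^{-1}\preceq\frac{J^{-1}}{1-\delta}.
\]
If $\delta=0$, then $M=\lambda J$ and $L_i=J^{-1}\Pi_i/\rho_i$.
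\end{proof}

The lower bounds rest on a necessary condition that applies to every scheme. Let $G$ be the $nd\times d$ matrix with blocks $\Pi_i/\rho_i$. It is the derivative of $u(p)$, and $G^\top G=J$. Let $\Psi=[\Psi_1\ \cdots\ \Psi_n]$, where $\Psi_i\in\R^{m\times d}$ is the derivative of $\phi_i$ at $u_i$. Note that $\Psi_i$ does not change when the target moves along the line of sight of sensor $i$.

\begin{lemma}\label{lem:nec}
If a scheme is $\eps$-efficient at $p$, then for every $v\in\R^d$ there is $b\in\R^m$ with
\[
\|Gv-\Psi^\top b\|^2\le\eps\|Gv\|^2 .
\]
\end{lemma}

\begin{proof}
By the chain rule, $L=A\Psi$ for some $A\in\R^{d\times m}$. Differentiating $\hat p(u(p'))=p'$ gives $LG=I$. Take $b=A^\top Jv$. Then
\[
\|Gv-L^\top Jv\|^2=v^\top J\Sigma Jv-v^\top Jv\le\eps\,v^\top Jv .\qedhere
\]
\end{proof}

\subsection{Attaining the Cram\'er--Rao Bound}

The next theorem is the main result. Its two parts show that the cost of efficiency is $\Theta(k(S))$ for every layout.

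\begin{theorem}\label{thm:exact}
Let $S$ be any layout.
\begin{enumerate}
\item[(i)] Let $g$ be a polynomial of degree $k\ge1$ that vanishes on $S$. There is a scheme with $m\le d^2(d+3)k$ channels that is efficient at every regular $p$ with $g(p)\ne0$. Its $i$-th encoder depends only on $g$ and $s_i$, and its decoder only on $k$ and $d$.
\item[(ii)] If an $m$-channel scheme is efficient at every point of a nonempty open set, then
\[
m\ge1+\frac{k(S)-1}{d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $g(s_i)=0$, the quotient
\[
Q_i(y,t)=g(s_i+ty)/t
\]
is a polynomial in $(y,t)$, of degree at most $k-1$ in $t$. At the true bearing and range,
\begin{equation}\label{eq:key}
Q_i(u_i,\rho_i)=g(p)/\rho_i .
\end{equation}
The numerator is the same for all sensors, so it will cancel in~\eqref{eq:dec}.

On the line of sight, the range can be read from any coordinate $a$ with $y_a\ne0$. We therefore set
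\begin{equation}\label{eq:algw}
\omega_i(y,p)=\sum_{a=1}^d\frac{y_a^{2k}}{y_1^{2k}+\dots+y_d^{2k}}\,
Q_i\Big(y,\frac{p_a-s_{ia}}{y_a}\Big)^{2}.
\end{equation}
The square has degree at most $2k-2$ in its second argument. The factor $y_a^{2k}$ thus clears all powers of $1/y_a$, so the $a$-th term is smooth on $\Sp$ and vanishes where $y_a=0$.

The weight has the form~\eqref{eq:weight} with the basis functions $1$ and $p_a^j$, for $1\le a\le d$ and $1\le j\le2k-2$. Hence
\[
m=\nu\big(2+2d(k-1)\big)\le d^2(d+3)k .
\]
By~\eqref{eq:key}, $\rho_i^2\omega_i(u_i,p)=g(p)^2$. Lemma~\ref{lem:suff} applies with $\lambda=g(p)^2$ and $\delta=0$.

(ii) We construct a polynomial of low degree that vanishes on $S$. Shrink the open set so that $\Psi(p)$ has constant rank on it, which is possible because the rank is maximal on an open subset. Choose $p_0$ in this set, put $z_i=s_i-p_0$, and choose $v\ne0$ parallel to no $z_i$. By Lemma~\ref{lem:nec} with $\eps=0$, the function
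\[
b(p)=\big(\Psi(p)^\top\big)^{+}G(p)v
\]
satisfies $\Psi^\top b=Gv$. It is smooth because the rank is constant. Taking the inner product of the $i$-th block with $v$ gives
\[
b(p)^\top\Psi_iv=v^\top\Pi_iv/\rho_i .
\]
Along $p=p_0+tz_i$ with $|t|$ small, $\Psi_i$ and $\Pi_i$ are constant, $v^\top\Pi_iv>0$, and $\rho_i=(1-t)\|z_i\|$. So there is a vector $\psi_i\in\R^m$, independent of $t$, such that
\begin{equation}\label{eq:pole}
b(p_0+tz_i)^\top\psi_i=\frac1{1-t}.
\end{equation}
Let $b_j(z)$ be the homogeneous part of degree $j$ in the Taylor expansion of $b(p_0+z)$. Comparing coefficients of $t^j$ in~\eqref{eq:pole} yields
\begin{equation}\label{eq:ones}
b_j(z_i)^\top\psi_i=1\qquad\text{for all $i$ and all $j\ge0$}.
\end{equation}

Set $N=d(m-1)+1$. We seek scalar polynomials $c_0,\dots,c_N$, with $c_j$ homogeneous of degree $j$, such that
\begin{equation}\label{eq:syz}
\sum_{j=0}^N c_j(z)\,b_{N-j}(z)\equiv0 .
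\end{equation}
The left side consists of $m$ homogeneous polynomials of degree $N$. Thus~\eqref{eq:syz} imposes $m\binom{N+d-1}{d-1}$ homogeneous linear equations on
\[
\binom{N+d}{d}=\frac{N+d}{d}\binom{N+d-1}{d-1}
\]
unknown coefficients. Since $(N+d)/d>m$, there is a solution with $c=c_0+\dots+c_N\ne0$.

Evaluate~\eqref{eq:syz} at $z_i$ and take the inner product with $\psi_i$. By~\eqref{eq:ones}, the result is $c(z_i)=0$. The nonzero polynomial $p\mapsto c(p-p_0)$ therefore vanishes on $S$, and $k(S)\le d(m-1)+1$.
\end{proof}

The dimension count in (ii) is the classical one behind Pad\'e approximation and the polynomial method~\cite{Dvir}. For generic layouts, the exceptional hypersurface in (i) can be removed.

\begin{corollary}\label{cor:generic}
For almost every layout of $n$ sensors, some scheme with $O(n^{1/d})$ channels is efficient at every regular point, and every scheme that is efficient on a nonempty open set has $\Omega(n^{1/d})$ channels.
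\end{corollary}

\begin{proof}
Let $k$ be the least integer with $\binom{k+d}{d}>n$, so $k=\Theta(n^{1/d})$. For each $j$, evaluation on $S$ of the polynomials of degree at most $j$ has maximal rank for almost every $S$. Indeed, one such layout is obtained by choosing the points one at a time, and failure of maximal rank is a polynomial condition. Taking $j=k-1$ and $j=k$ shows that $k(S)=k$, and that arbitrary values on $S$ can be interpolated in degree $k$. The lower bound follows from Theorem~\ref{thm:exact}(ii).

Given $p\notin S$, choose an affine function $\ell$ that vanishes at $p$ and at no sensor. Let $f$ have degree at most $k$ and agree with $1/\ell$ on $S$. Then $1-\ell f$ vanishes on $S$ and equals $1$ at $p$. Now let $g$ be the sum of the squares of a basis of the polynomials of degree at most $k+1$ that vanish on $S$. Its real zero set is exactly $S$, and its degree is at most $2k+2$. Apply Theorem~\ref{thm:exact}(i).
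\end{proof}

\begin{remark}\label{rem:plane}
For $d=2$, the count in Theorem~\ref{thm:exact}(i) can be lowered to $8k+2$. Identify $\R^2$ with $\mathbb C$, and put
\begin{align*}
W_i(z)&=Q_i\big(y_i,\bar y_i(z-s_i)\big)^2,\\
F(z)&=\frac1n\sum_iW_i(z)\big(\bar z-\bar s_i-\bar y_i^{\,2}(z-s_i)\big).
\end{align*}
Then $F(z)=\bar zA(z)-B(z)$, where $A$ and $B$ are averages of local polynomials of degrees at most $2k-2$ and $2k-1$. These take $8k-2$ real channels. The estimate~\eqref{eq:pilot} takes four more, since $\Pi(y)$ has trace $1$. The decoder makes one Newton step for $F:\R^2\to\R^2$ from $\tilde p$. The last factor in $F$ is twice the conjugate of $\Pi(y_i)(z-s_i)$, and $W_i(p)=g(p)^2/\rho_i^2$ on noiseless data. The computation in Lemma~\ref{lem:suff} therefore gives the derivative~\eqref{eq:dml} again.
\end{remark}

\subsection{Approaching the Bound on Arbitrary Layouts}

We now drop all knowledge of the layout and use range bounds instead. Given $\rho_0>0$ and $\kappa\ge2$, call $p$ \emph{admissible} if it is regular and $\rho_0\le\rho_i\le\kappa\rho_0$ for all $i$.

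We need to approximate $t^{-2}$ from a small translation-invariant space. The next lemma is a variant of standard approximations by exponential sums~\cite{Braess,Beylkin}. Splitting such expansions by coordinate direction, as we do below, is familiar from the fast multipole method~\cite{Greengard}.

\begin{lemma}\label{lem:exp}
Let $\mu>0$, $K\ge2$ and $H=\lceil\log_2K\rceil$, and let $\Lambda\ge1$ be an integer. There is a translation-invariant space of smooth functions on $\R$, of dimension $5\Lambda(H+1)$, containing a function $f$ with
\[
1-6e^{-\Lambda/2}\le t^2f(t)\le1\qquad\text{for }\mu\le t\le K\mu .
\]
\end{lemma}

\begin{proof}
By scaling, take $\mu=1$. Put $N=5\Lambda$ and $\lambda_l=2^{l-H}\Lambda$ for $0\le l\le H$. The space is spanned by the functions $t^je^{-\lambda_lt}$ with $0\le j<N$. Let $I_0=[0,\lambda_0]$ and $I_l=[\lambda_l/2,\lambda_l]$ for $l\ge1$. Define
\[
f(t)=\sum_{l=0}^H\int_{I_l}\lambda\,e^{-\lambda_lt}\sum_{j<N}\frac{\big((\lambda_l-\lambda)t\big)^j}{j!}\,d\lambda .
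\]
This is obtained from $t^{-2}=\int_0^\infty\lambda e^{-\lambda t}d\lambda$ by omitting nonnegative terms, so $t^2f(t)\le1$. To bound the omitted terms, note that for $x\ge0$,
\[
\sum_{j\ge N}\frac{x^j}{j!}\le\Big(\frac23\Big)^Ne^{3x/2}\le e^{-2\Lambda}e^{3x/2}.
\]
On $I_l$ with $l\ge1$, the error in $e^{-\lambda t}$ is thus at most $e^{-2\Lambda}e^{-\lambda t/4}$. These intervals together contribute at most $16e^{-2\Lambda}/t^2$. Since $\lambda_0t\le\Lambda$, the interval $I_0$ contributes at most $\tfrac12\Lambda^2e^{-3\Lambda/2}/t^2$. Since $t\ge1$, the range $\lambda>\Lambda$ contributes at most $(1+\Lambda)e^{-\Lambda}/t^2$. For $\Lambda\ge1$, the sum of the three bounds is at most $6e^{-\Lambda/2}/t^2$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\rho_0>0$ and $\kappa\ge2$.
\begin{enumerate}
\item[(i)] For $0<\eps\le1/2$ and every layout, there is a scheme with $O(\log\kappa\,\log(1/\eps))$ channels that is $\eps$-efficient at every admissible point. Its decoder depends only on $d,\rho_0,\kappa,\eps$, and its $i$-th encoder only on these and $s_i$.
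\item[(ii)] For every $m\ge1$ there is a layout on which any $m$-channel scheme that is $\eps$-efficient at all admissible points has
\[
\eps\ge\frac1{100}\exp\Big(-\frac{4\pi^2m}{\ln\kappa}\Big).
\]
\end{enumerate}
Hence, for $0<\eps\le1/200$, the least number of channels that suffices for every layout is $\Theta(\log\kappa\,\log(1/\eps))$.
\end{theorem}

\begin{proof}
(i) Scale so that $\rho_0=1$, and let $\mu=1/(2\sqrt d)$. The $2d$ caps $\{y:\tau y_a>\mu\}$, with $1\le a\le d$ and $\tau=\pm1$, cover $\Sp$. Let $\chi_{a\tau}$ be a smooth partition of unity subordinate to them. Take $f$ from Lemma~\ref{lem:exp} with $K=\kappa/\mu$ and $\Lambda=\lceil2\ln(12/\eps)\rceil$, and set
\begin{equation}\label{eq:expw}
\omega_i(y,p)=\sum_{a,\tau}\chi_{a\tau}(y)\,y_a^2\,f\big(\tau(p_a-s_{ia})\big).
\end{equation}
By translation invariance, this has the form~\eqref{eq:weight} with $r=10d\Lambda(H+1)$ basis functions that do not depend on $s_i$. This gives the stated channel count.

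Let $p$ be admissible and $y=u_i$. In each term with $\chi_{a\tau}(y)>0$, the argument of $f$ is $\rho_i|y_a|\in[\mu,\kappa]$. Therefore $1-\eps/2\le\rho_i^2\omega_i(u_i,p)\le1$. Lemma~\ref{lem:suff} gives $\Sigma\preceq(1+\eps)J^{-1}$.

(ii) Scale so that $\rho_0=2$. Let $h=\ln\kappa/(2m-1)$ and $x_j=e^{(j-1)h}$ for $1\le j\le2m$. For each $j$, place a cluster of $n_j=\lceil x_j\rceil$ sensors at distinct points $-xe_1$, with $x\in[1,\kappa]$ and $|x-x_j|\le\eta$. The width $\eta$ will be chosen below. Place one more sensor at $2e_2$. The targets $p_l=x_le_1$, for $1\le l\le2m$, are then admissible.

For $\xi=(\xi_i)\in\R^{nd}$, define
\[
(R\xi)_j=\frac{\sqrt{x_j}}{n_j}\sum_{i\in\text{cluster }j}e_2^\top\xi_i .
\]
The map $R$ has norm at most $1$. Every clustered sensor sees every $p_l$ in the direction $e_1$. Hence $R\Psi(p_l)^\top$ does not depend on $l$, and its range has dimension at most $m$.

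Let $C_\eta$ be the $2m\times2m$ matrix with columns $\sqrt{x_l}\,RG(p_l)e_2$. Let $\Delta(C_\eta)$ be its squared Frobenius distance from the matrices of rank at most $m$. Lemma~\ref{lem:nec} gives
\begin{equation}\label{eq:rank}
\Delta(C_\eta)\le\eps\sum_{l=1}^{2m}x_l\|G(p_l)e_2\|^2 .
\end{equation}

As $\eta\to0$, the matrix $C_\eta$ tends to the Toeplitz matrix
\[
C_{jl}=\frac{\sqrt{x_jx_l}}{x_j+x_l}=\frac1{2\cosh((j-l)h/2)} .
\]
The Fourier transform of $1/(2\cosh(t/2))$ is $\pi/\cosh(\pi\zeta)$. By Poisson summation, the symbol of $C$ at $|\theta|\le\pi$ is
\begin{align*}
\frac1h\sum_{j\in\mathbb Z}\frac{\pi}{\cosh(\pi(\theta+2\pi j)/h)}
&\ge\frac\pi h\,\frac{e^{-\pi^2/h}}{1-e^{-2\pi^2/h}}\\
&\ge Be^{-\pi^2/h},
\end{align*}
where $B=\max\{\pi/h,\,1/(2\pi)\}$. Every eigenvalue of $C$ is at least the minimum of the symbol. By the Eckart--Young theorem,
\[
\Delta(C)\ge mB^2e^{-2\pi^2/h}.
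\]

For the right side of~\eqref{eq:rank}, comparison with an integral gives $\sum_jC_{jl}^2\le1/4+1/h$. We also have $n_j\le2x_j$, and the last sensor contributes at most $x_l/(x_l^2+4)\le1/4$. Thus
\[
\lim_{\eta\to0}x_l\|G(p_l)e_2\|^2\le1+\frac2h\le44B^2,
\]
where the last step uses $B^2\ge1/(4\pi^2)$ and $B^2\ge1/(2h)$.

The ratio of $\Delta(C_\eta)$ to the sum in~\eqref{eq:rank} depends only on the layout, and its limit is at least $e^{-2\pi^2/h}/88$. For small $\eta$, every scheme therefore has $\eps\ge e^{-2\pi^2/h}/100$. Finally, $1/h\le2m/\ln\kappa$.
\end{proof}

The exponent $m/\ln\kappa$ is the familiar Zolotarev rate for singular values of Cauchy matrices~\cite{Beckermann}. Lemma~\ref{lem:nec} shows that nonlinear encoders and decoders cannot improve its order.

\subsection{Distributed Tracking Algorithm}

Now let the target and the measurements vary with time. The averages are computed by the protocol of~\cite{Chen,George}, as shown in Algorithm~\ref{alg}.

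\begin{assumption}\label{as:graph}
The communication graph is undirected and connected, and a bound $\hat n\ge n$ is known.
\end{assumption}

\begin{assumption}\label{as:rate}
Every entry of $\phi_i(y_i(t))$ is $\gamma$-Lipschitz in $t$, for a known $\gamma$.
\end{assumption}

The encoders are smooth on a compact sphere, so such a $\gamma$ exists whenever the measured bearings have bounded rates.

\begin{algorithm}
\caption{Single-stage tracking at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Form $\phi_i$ by~\eqref{eq:enc}, with the weight~\eqref{eq:algw} or~\eqref{eq:expw}
\STATE $w_i(t_0)=0$
\FOR{$t\ge t_0$}
\STATE Measure $y_i(t)$ and set $x_i(t)=w_i(t)+\phi_i(y_i(t))$
\STATE $\dot w_i(t)=-\beta\sum_{j\in\mathcal N_i}\sgn\big(x_i(t)-x_j(t)\big)$
\STATE Output $\hat p_i(t)=\mathcal D(x_i(t))$, using~\eqref{eq:dec}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:track}
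Let Assumptions~\ref{as:graph} and~\ref{as:rate} hold, and let $\beta\ge1+\gamma\hat n/2$. Let $E_0$ be the largest, over channels, of the Euclidean norm of the initial consensus error. Then $\hat p_i(t)=\hat p(y(t))$ for all $i$ and all $t\ge t^*=t_0+\sqrt n\,E_0/2$.

Suppose also that the weight~\eqref{eq:algw} is used and that the target stays in a compact set $T$ of regular points on which $g\ne0$. Then there are $C,\eta_0>0$, depending on $S$, $g$ and $T$, such that
\[
\|\hat p_i(t)-\pml(y(t))\|\le C\eta^2
\]
whenever $t\ge t^*$ and $\max_j\|y_j(t)-u_j(p(t))\|\le\eta\le\eta_0$.
\end{theorem}

\begin{proof}
The first part is the Lyapunov argument of~\cite{Chen,George}. In one channel, let $e\in\R^n$ have entries $x_i-\bar\phi$, and let $\delta=\max_ie_i-\min_ie_i$. The two contributions of each edge cancel, so $\sum_iw_i=0$ and $\sum_ie_i=0$. It follows that $\|e\|\le\sqrt n\,\delta/2$ and $\|e\|_1\le n\delta/2$. By connectivity, for almost every $t$,
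\begin{align*}
\frac12\frac{d}{dt}\|e\|^2
&\le-\beta\sum_{\text{edges }ij}|e_i-e_j|+\gamma\|e\|_1\\
&\le-\delta\le-\frac2{\sqrt n}\|e\| .
\end{align*}
Hence $e=0$ for $t\ge t^*$.

For the second part, $\hat p$ and $\pml$ are smooth near the compact set $u(T)$. By Lemma~\ref{lem:suff}, they have the same values and first derivatives on it. Taylor's theorem gives the bound.
\end{proof}

\begin{remark}\label{rem:two}
If a second consensus stage is allowed, the nodes can first compute~\eqref{eq:pilot} and then average again with the weights $\|\tilde p-s_i\|^{-2}$. This is the classical reweighting~\cite{Stansfield,Gavish}. By the computation in Lemma~\ref{lem:suff}, it is efficient with $2\nu$ channels in total. On a generic layout, one round of feedback thus reduces the channel count from $\Theta(n^{1/d})$ to a constant. Single-stage schemes are relevant when there is time for only one pass through the network, or when the sensors can only transmit.
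\end{remark}

\section{Numerical Results}\label{sec:num}

The values in this section come from closed-form expressions; no simulation is involved.

First let the sensors lie on the unit circle, so that $g(p)=\|p\|^2-1$. By Remark~\ref{rem:plane}, $18$ channels are efficient at every regular point off the circle, for any number and spacing of sensors.

For comparison with~\eqref{eq:pilot}, take equally spaced sensors, let $n\to\infty$, and put the target at $(a,0)$ with $0\le a<1$. In complex notation, the averages over the circle of $u^2$, $\rho^2$, $\rho^2u^2$, $\rho^{-2}$ and $u^2/\rho^2$ are $0$, $1+a^2$, $a^2$, $(1-a^2)^{-1}$ and $0$. For the estimate~\eqref{eq:pilot}, this gives
\[
n\Sigma\to2\diag(1,\,1+2a^2),\qquad nJ^{-1}\to2(1-a^2)I .
\]
Its total variance exceeds the bound by the factor $(1+a^2)/(1-a^2)$. This factor is about $1.67$, $9.53$ and $99.5$ at $a=0.5$, $0.9$ and $0.99$. For the proposed scheme it is $1$.

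Next take a generic planar layout with $n=10^4$, so that $k(S)=140$. Efficiency on an open set requires at least $71$ channels, and $1122$ channels achieve it at all regular points off one curve. Reproducing the maximum-likelihood estimate requires at least $9998$.

\section{Conclusion}\label{sec:con}

One stage of average consensus can give every node the small-noise accuracy of the centralized bearing-only estimator, in finite time and without a motion model. With smooth encoders, the number of channels this takes is proportional to the least degree of a hypersurface through the sensors. For a small loss $\eps$ and a range ratio $\kappa$, the worst-case number is of order $\log\kappa\,\log(1/\eps)$.

Three questions remain open. Our bounds are tight only up to constants depending on the dimension. They count real channels rather than bits, and the coefficients in~\eqref{eq:algw} and~\eqref{eq:expw} can have a large dynamic range. Finally, efficiency is proved as $\sigma\to0$ for a fixed layout, and the corresponding channel counts at a fixed noise level are not determined here.

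\end{document}
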